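# Tolerance, Risk and Oracle Complexity for Distributionally Robust Chance Constraints with Convex Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feasibility problems with $m$ distributionally robust chance constraints, each defined by $n$ convex 1-Lipschitz losses on a convex subset of the Euclidean unit ball in $\mathbb R^d$. A solver may raise the loss threshold by $\epsilon$ and the permitted risk by a factor $C>1$. We show that the worst-case first-order oracle complexity is governed by the exponent

$$\mathcal E(C,\epsilon)=\frac1{C\epsilon^2}\ln\frac C{C-1}.$$

For any ambiguity sets over which linear functions can be maximized, a restarted subgradient method with random rescaling succeeds in $O(\epsilon^{-2})e^{O(\mathcal E)}$ iterations, whatever $m$, $n$ and $d$ are. For permutation-invariant sets, which include $\phi$-divergence balls around the uniform distribution, $C$ can be replaced by an explicit effective ratio that is no smaller. The number of queries is then independent of $n$ and $d$, and only polynomially many scenarios are sampled. Conversely, for each permutation-invariant set, every randomized algorithm needs $e^{\Omega(\mathcal E)}$ queries at the effective ratio, provided that $\epsilon\le1/40$, the relaxed nominal risk is at most $1/6$, and $n$ and $d$ are large. This holds even for smooth losses. In this regime the exponent is therefore determined up to an absolute constant for every $C>1$.

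**Keywords:** distributionally robust optimization, chance constraints, stochastic first-order methods, oracle complexity

## 1. Introduction

Many requirements in decision making under uncertainty limit the probability of a bad outcome. Service levels, value-at-risk limits and caps on the error rate of a classifier within each demographic group are examples. When the distribution is itself uncertain, such a requirement is imposed over an ambiguity set and becomes a distributionally robust chance constraint.

Im and Grigas (2023) showed that stochastic first-order methods can handle many distributionally robust *expectation* constraints, with an iteration count that is nearly independent of the numbers of variables and scenarios. They closed by asking about other ambiguity sets and about chance constraints. Their analysis relies on convexity, which a chance constraint lacks even when all losses are affine.

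This paper considers the problem of finding $x\in X$ such that

$$\sup_{p\in\mathcal P^i}\ \mathbb P_{r\sim p}\{F^i_r(x)>0\}\le\alpha_i,\qquad i=1,\dots,m. \tag{1}$$

Here $X$ is a closed convex subset of the Euclidean unit ball in $\mathbb R^d$, the set $\mathcal P^i$ consists of distributions on $n$ scenarios, and each loss $F^i_r$ is convex and 1-Lipschitz. Joint chance constraints are included, since a maximum of such losses is another one. We allow a solver to replace the threshold $0$ by a tolerance $\epsilon$, and the risk $\alpha_i$ by $C\alpha_i$.

One point of this trade-off is elementary. If the losses are at most 1, a solution of (1) satisfies the convex constraints $\sup_p\mathbb E_p\max\{F^i_r(x),0\}\le\alpha_i$. By Markov's inequality, solving those constraints achieves $C=1/\epsilon$. We ask what it costs to do better. Our contributions are as follows.

1. **An algorithm for general ambiguity sets.** Given linear maximization over each $\mathcal P^i$, we solve the relaxed problem with constant success probability in $O(\epsilon^{-2})e^{O(\mathcal E)}$ iterations (Theorem 1 and Proposition 1). For $C\ge2$, the exponent is of order $(C\epsilon)^{-2}$. The main ingredient is a randomly rescaled subgradient step.

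2. **Independence of the number of scenarios.** For permutation-invariant sets, the relevant parameter is an effective ratio $C_*\ge C$. The number of queries is independent of $n$ and $d$ and nearly linear in $m$. The number of sampled scenarios has no exponential factor (Theorem 2).

3. **A matching exponent for each permutation-invariant set.** Suppose that $\epsilon\le1/40$, the relaxed nominal risk is at most $1/6$, and $n$ and $d$ are large. Then every randomized algorithm needs $e^{\Omega(\mathcal E(C_*,\epsilon))}$ queries, even for one constraint with smooth losses (Theorem 3).

4. **The boundary of tractability.** Under the same conditions, with $C_*\ge2$ and with $m$ and the inverse relaxed nominal risks polynomial in $1/\epsilon$, polynomially many queries suffice exactly when $C_*=\Omega\big(\epsilon^{-1}/\sqrt{\ln(1/\epsilon)}\big)$ (Corollary 1). Thus, for an ordinary chance constraint, no polynomial-query method improves on the convex relaxation above by more than a factor of order $\sqrt{\ln(1/\epsilon)}$.

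The constants in our exponents are far apart and have not been optimized. We do not claim that the polynomial prefactors are optimal.

### 1.1. Related Work

For convex distributionally robust objectives, dimension-free guarantees were obtained by Levy et al. (2020) and Carmon and Hausler (2022), among others. Renegar and Zhou (2021) use stochastic subgradient steps to satisfy most of a family of convex constraints within a tolerance. Their setting is a system in which all constraints are to hold, which corresponds to $\alpha_i=0$ here.

With positive risk, even linear chance-constrained programs are NP-hard (Luedtke et al. 2010). Standard responses are scenario and sample approximations (Calafiore and Campi 2005, Luedtke and Ahmed 2008) and convex approximations (Nemirovski and Shapiro 2006, Jiang and Xie 2022). Xie and Ahmed (2020) give a bicriteria guarantee for covering problems that trades cost against risk. The reduction of a divergence-based or law-invariant chance constraint to a nominal one is known (Jiang and Guan 2016, Shapiro 2017), and we use it in Section 2.1.

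The closest results concern agnostic learning of halfspaces with margin $\epsilon$. This is essentially (1) with one constraint, no ambiguity and affine losses. Ben-David and Simon (2000) gave an enumeration algorithm. Long and Servedio (2011) and Birnbaum and Shalev-Shwartz (2012) reached a ratio of order $\epsilon^{-1}/\sqrt{\ln(1/\epsilon)}$ in polynomial time. Their predictors need not be halfspaces, so they do not supply a decision $x$. Diakonikolas et al. (2019) return a halfspace, with an exponent of order $(C\epsilon)^{-2}$ times logarithmic factors, and prove a nearly matching conditional lower bound for constant $C$. Lower bounds near the ratio $1/\epsilon$ are known for convex surrogates and generalized linear methods (Ben-David et al. 2012, Daniely et al. 2014).

Our upper bound applies to general convex losses and many robust constraints, and has no extra logarithm in the exponent. Our lower bound is unconditional, covers all algorithms, and matches at every ratio. It uses one nonlinear function given by an oracle, so it does not settle the running time for explicitly listed affine losses.

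### 1.2. Notation

We write $[n]=\{1,\dots,n\}$, $\Delta_n$ for the probability simplex, and $p(V)=\sum_{r\in V}p_r$. The norm is Euclidean, $\Pi_X$ is the projection onto $X$, and $\mathbb 1$ is the all-ones vector. A function is 1-smooth if its gradient is 1-Lipschitz. Asymptotic notation hides absolute constants only.

The function $\mathcal E(C,\epsilon)$ decreases in $C$. It is always at least $(C\epsilon)^{-2}$, and it is at most $2(C\epsilon)^{-2}$ when $C\ge2$.

## 2. Stochastic First-Order Meta-Algorithm for Chance Constraints

We first state the relaxed problem and then separate our method into two subroutines. Proofs are given in the Appendix.

### 2.1. The Relaxed Feasibility Problem

The nonempty set $X$ and the nonempty compact sets $\mathcal P^i\subseteq\Delta_n$ are known. A *query* $(i,r,x)$ with $x\in X$ returns $F^i_r(x)$ and a subgradient of norm at most 1, both determined by $(i,r,x)$. For a domain of radius $D$ and $G$-Lipschitz losses, replace $\epsilon$ by $\epsilon/(GD)$ throughout.

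Fix $\epsilon\in(0,1]$ and levels $0\le\alpha_i\le\beta_i<1$. Let $V^i_\eta(x)=\{r\in[n]:F^i_r(x)>\eta\}$. We call $x\in X$

- *feasible* if $\max_{p\in\mathcal P^i}p(V^i_0(x))\le\alpha_i$ for all $i$;
- *acceptable* if $\max_{p\in\mathcal P^i}p(V^i_\epsilon(x))\le\beta_i$ for all $i$.

The task is to

$$\text{return an acceptable point, or correctly declare that no point is feasible.} \tag{2}$$

A bound on a convex objective is a constraint whose scenarios all coincide, so optimization reduces to (2) by bisection.

Suppose that $\mathcal P^i$ is invariant under permutations of the scenarios. The worst-case probability of a set then depends only on its size $j$, and we denote it by $\Gamma_i(j)$. Define the *nominal levels* and the *effective ratio* by

$$a_i=\max\{j/n:\Gamma_i(j)\le\alpha_i\},\qquad b_i=\min\{j/n:\Gamma_i(j)>\beta_i\},\qquad C_*=\min_{i\in[m]}\frac{b_i}{a_i},$$

with $b_i/0=\infty$.

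**Lemma 1.** *If all the sets are permutation invariant, then $x\in X$ is feasible exactly when $|V^i_0(x)|\le na_i$ for all $i$. It is acceptable exactly when $|V^i_\epsilon(x)|<nb_i$ for all $i$. Moreover, $a_i<b_i$, and $b_i/a_i\ge\beta_i/\alpha_i$ whenever $a_i>0$.*

### 2.2. The Meta-Algorithm

The first subroutine, $\mathcal A_{\rm cut}$, either accepts the current point $x$ or returns a subgradient $g$ of a violated scenario. We call $g$ a *cut*. If $x^*$ satisfies that scenario, then convexity gives

$$g^\top(x-x^*)\ \ge\ F^i_r(x)-F^i_r(x^*)\ >\ \epsilon. \tag{3}$$

A feasible point may violate some scenarios, and their cuts can point in any direction. We require only that such cuts be rare.

**Assumption 1 ($C$-Reliability).** *There is a fixed $x^*\in X$ with the following property. At each call of $\mathcal A_{\rm cut}$, conditionally on the past and on the call not accepting, the cut satisfies $\|g\|\le1$ surely and $g^\top(x-x^*)\ge\epsilon$ with probability at least $1-1/C$.*

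A cut satisfying the last inequality is *valid*. The algorithm cannot tell which cuts are valid. The second subroutine, $\mathcal A_x$, updates the point and an auxiliary matrix.

> **Algorithm 1. Restarted Chance-Constrained Feasibility Solver**
>
> **Input:** $\mathcal A_{\rm cut}$, $\mathcal A_x$, number of trials $R$, trial length $T$.
>
> 1. Repeat $R$ times:
>    - Set $x_1=\Pi_X(0)$ and $H_1=I_{d+1}$.
>    - For $t=1,\dots,T$, call $\mathcal A_{\rm cut}$ at $x_t$. If it accepts, **return** $x_t$. Otherwise receive $g_t$ and set $(x_{t+1},H_{t+1})=\mathcal A_x(x_t,H_t,g_t)$.
> 2. **Return** "infeasible".

## 3. Random Rescaling and Scenario Sampling

We specify $\mathcal A_x$ in Section 3.1 and two versions of $\mathcal A_{\rm cut}$ in Sections 3.2 and 3.3.

### 3.1. Randomly Rescaled Subgradient Descent

Plain subgradient descent succeeds if about $\epsilon^{-2}$ consecutive cuts are valid. Guessing valid cuts in this way is in the spirit of Diakonikolas et al. (2019). It gives the exponent $C\mathcal E$, which is of the right order only for bounded $C$. The following update removes the factor $C$.

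> **Algorithm 2. Randomly Rescaled Update Rule with Parameter $C$**
>
> 1. If $C<128$, return $x_{t+1}=\Pi_X(x_t-\epsilon g_t)$ and $H_{t+1}=H_t$.
> 2. Otherwise set $h_t=(-g_t,\ g_t^\top x_t)/\sqrt2$ and $\sigma_t=(1+h_t^\top H_t^{-1}h_t)^{1/2}$.
> 3. With probability $4/(C+4)$, take a *trust step*:
> $$x_{t+1}=x_t,\qquad H_{t+1}=H_t+\frac{h_th_t^\top}{\sigma_t^2}.$$
> 4. With the remaining probability, take a *descent step*:
> $$x_{t+1}=\Pi_X\Big(x_t-\frac{\epsilon}{24\sigma_t}g_t\Big),\qquad H_{t+1}=H_t-\frac{h_th_t^\top}{C\sigma_t^2}.$$

The matrices remain positive definite. By the Sherman–Morrison formula, $H_t^{-1}$ is the identity plus fewer than $t$ rank-one terms. An update therefore takes $O(dT)$ arithmetic operations and at most one projection.

For $C\ge128$, put $\Lambda=12/(\epsilon\sqrt C)$ and $v=\sqrt2\,\Lambda\,(x^*,1)$. We measure progress by the nonnegative potential

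$$\Psi_t=\Lambda^2\|x_t-x^*\|^2+v^\top H_tv+\operatorname{tr}(H_t-I)-\ln\det H_t .$$

**Lemma 2.** *Let $C\ge128$ and $\Theta=C/128$, and suppose that Assumption 1 holds. Conditionally on the past and on call $t$ not accepting,*

$$\mathbb E\big[\min\{\Psi_{t+1}-\Psi_t,\ \Theta\}\big]\le-\frac1{C+4}.$$

On a descent step, a misleading cut raises the first term of $\Psi_t$ linearly in its error and lowers the second term quadratically. Its net damage is therefore bounded. Descent steps also raise the log-determinant term, and the rare trust steps pay this back. A trust step can raise $\Psi_t$ sharply, which is why the lemma truncates the increment. Truncation is enough because such a jump can at worst ruin one trial.

**Theorem 1.** *Let $1<C\le300/\epsilon$ and $\nu\in(0,1)$, and suppose that Assumption 1 holds. Run Algorithm 1 with Algorithm 2 and*

$$T=\lceil1300\,\epsilon^{-2}\rceil,\qquad R=\big\lceil 2\exp\big(10^5\mathcal E(C,\epsilon)\big)\ln(2/\nu)\big\rceil. \tag{4}$$

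*Then some call of $\mathcal A_{\rm cut}$ accepts with probability at least $1-\nu/2$.*

The restriction $C\le300/\epsilon$ loses nothing. Assumption 1 remains true when $C$ is decreased, and at $C=300/\epsilon$ we already have $R=O(\ln(2/\nu))$.

**Remark 1 (Origin of the Ingredients).** Rank-one changes of metric go back to Shor (1970). They appear in the second-order perceptron (Cesa-Bianchi et al. 2005), with a log-determinant analysis, and in the rescaled perceptron (Dunagan and Vempala 2008). Restarting a short random walk that rarely succeeds is the strategy of Schöning (1999) for satisfiability. Our contribution is the random mixture of updates with opposite signs and its truncated drift estimate.

### 3.2. Cuts for General Ambiguity Sets

The *full-scan* subroutine queries all $mn$ losses at $x$ and accepts if $x$ is acceptable. Otherwise it finds $i$ and $p\in\mathcal P^i$ with $p(V^i_\epsilon(x))>\beta_i$. It draws $r$ from $p$ conditioned on $V^i_\epsilon(x)$ and returns the subgradient of $F^i_r$. In case (ii) below, it instead draws $r$ uniformly from $V^i_\epsilon(x)$.

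**Proposition 1.** *Let $1<C\le300/\epsilon$. Suppose that either (i) $C\alpha_i\le\beta_i$ for all $i$, or (ii) all the sets are permutation invariant and $C\le C_*$. With the full-scan subroutine and parameters (4), Algorithm 1 solves (2) with probability at least $1-\nu$. It takes at most $RT$ iterations, each with $mn$ queries and one linear maximization over each $\mathcal P^i$. Any returned point is acceptable.*

### 3.3. Cuts without a Full Scan

For permutation-invariant sets, sampling can replace the scan, and all trials can share the same samples. Given $C$, let $C'=(C+1)/2$ and $\delta=(C-1)/(4C)$. Define $R$ and $T$ by (4) with $C'$ in place of $C$, and set

$$K_i=\Big\lceil\frac{3C}{\delta^2b_i}\ln\frac{4mRT}{\nu}\Big\rceil .$$

> **Algorithm 3. Sampled Cut Subroutine**
>
> **Before the first trial:** for each $i\in[m]$ and $t\in[T]$, draw a list $S^i_t$ of $K_i$ independent uniform scenarios.
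>
> **At step $t$ of any trial:**
>
> 1. Query all losses in $S^1_t,\dots,S^m_t$ at $x_t$.
> 2. Flag $i$ if at least $(1-\delta)b_iK_i$ entries of $S^i_t$ have loss above $\epsilon$.
> 3. If no constraint is flagged, accept. Otherwise take the first flagged $i$, choose one of those entries uniformly, and return its subgradient.

**Theorem 2.** *Suppose that all the sets are permutation invariant and $1<C\le\min\{C_*,300/\epsilon\}$. Run Algorithm 1 with Algorithm 3, and with Algorithm 2 at parameter $C'$. It solves (2) with probability at least $1-\nu$. The number of sampled scenarios is*

$$N=O\!\left(\frac{C^3}{(C-1)^2\epsilon^2}\Big(\mathcal E(C,\epsilon)+\ln\frac{2m}{\epsilon\nu}\Big)\sum_{i=1}^m\frac1{b_i}\right),$$

*and the number of queries is $O\big(N\ln(2/\nu)\big)\,e^{O(\mathcal E(C,\epsilon))}$.*

For given nominal levels, neither bound depends on $n$ or $d$.

**Remark 2 (Ambiguity Can Lower the Exponent).** Consider one constraint with $0<\alpha<\beta<1$ and a ball around the uniform distribution. Appendix A.6 derives the following limits.

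| Ambiguity set | Limit of $C_*$ as $n\to\infty$ |
|---|---|
| Uniform distribution only, or $\chi^2$ ball of radius $\rho/n$ | $\beta/\alpha$ |
| $\chi^2$ ball of radius $\rho$, with $\beta\le\min\{\rho,1/2\}$ | $(\beta/\alpha)^2$, within a factor of 6 |
| Kullback–Leibler ball of radius $\rho$ | $(\beta/\alpha)e^{\rho(1/\alpha-1/\beta)}$, within a factor of $e$ |

In the last case, the condition $\rho(1/\alpha-1/\beta)\ge\ln(900/\epsilon)$ implies $C_*\ge300/\epsilon$ for every $n$. Proposition 1 then needs only $O(\epsilon^{-2}\ln(2/\nu))$ iterations. For fixed $\rho$ and $\epsilon$, this condition allows $\beta/\alpha\to1$ as $\alpha\to0$.

## 4. Lower Bounds

Our lower bounds hold for a stronger oracle. A *full query* at $x$ returns the values and gradients of all losses. Query counts are worst-case counts.

We first state the result for one list of $n$ losses. Given integers $A<B$, call the list *light* if $|V_0(x)|\le A$ for some $x\in X$. Call it *heavy* if $|V_\epsilon(x)|\ge B$ for every $x\in X$.

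**Proposition 2.** *Let $X$ be the unit ball of $\mathbb R^d$, and suppose that*

$$\epsilon\le\frac1{40},\qquad \min\{A,B-A\}\ge\epsilon^{-2},\qquad 6B\le n,\qquad d\ge\frac{B}{(B-A)\epsilon^2}.$$

*Any randomized algorithm that distinguishes light from heavy lists of convex, 1-Lipschitz, 1-smooth losses with probability at least $2/3$ needs at least $\frac14\exp\big(10^{-9}\mathcal E(B/A,\epsilon)\big)$ full queries.*

The proof uses affine losses to create exponentially many candidate solutions. One further convex function either excludes all of them or spares a hidden one, and any given query is exponentially unlikely to reveal which. Hiding a far point behind a convex body is a classical device in oracle lower bounds for geometric problems; see Brieden et al. (2001).

**Theorem 3.** *Fix any permutation-invariant sets $\mathcal P^1,\dots,\mathcal P^m$, and let $i$ attain $C_*=b_i/a_i$. Let $X$ be the unit ball, and suppose that*

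$$\epsilon\le\frac1{40},\qquad b_i\le\frac16,\qquad n\min\{a_i,b_i-a_i\}\ge\epsilon^{-2},\qquad d\ge\frac{C_*}{(C_*-1)\epsilon^2}.$$

*Any randomized algorithm that solves (2) with probability at least $2/3$ for all convex, 1-Lipschitz, 1-smooth losses needs at least $\frac14\exp\big(10^{-9}\mathcal E(C_*,\epsilon)\big)$ full queries.*

Theorem 2 with $C=\min\{C_*,300/\epsilon\}$ has exponent $O(1+\mathcal E(C_*,\epsilon))$. The exponents therefore match for each such family of sets. We record the two ends of the trade-off, both for success probability $2/3$.

**Corollary 1 (Threshold for Polynomial Complexity).** *Let $\epsilon\to0$ along problems that satisfy the hypotheses of Theorem 3, with $C_*\ge2$ and with $\sum_i1/b_i$ bounded by a polynomial in $1/\epsilon$. The query complexity of (2) is bounded by a polynomial in $1/\epsilon$ if and only if*

$$C_*=\Omega\Big(\frac1{\epsilon\sqrt{\ln(1/\epsilon)}}\Big).$$

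**Corollary 2 (No Increase in Risk).** *Let $m=1$, let the ambiguity set be permutation invariant, and let $\beta_1=\alpha_1$. Suppose that $X$ is the unit ball, $d\ge n$, $\epsilon\le1/40$, and $A=na_1$ satisfies $\epsilon^{-3}\le A\le n/12$. Then the query complexity of (2) lies between $\frac14A^{\Omega(1/\epsilon^2)}$ and $nA^{O(1/\epsilon^2)}$.*

Hence a tolerance alone does not give a complexity independent of $n$. Some increase in risk is also necessary.

## 5. Conclusion

For convex Lipschitz losses in Euclidean space, we gave a first-order method for distributionally robust chance constraints whose iteration count is independent of the numbers of constraints, scenarios and variables. Its exponent is optimal up to a constant for every permutation-invariant ambiguity set in the regime of Theorem 3.

Several questions remain. These include the sharp constant in the exponent, the sharp exponent in non-Euclidean geometries, and set-specific lower bounds for ambiguity sets without permutation symmetry. We have not tested whether random rescaling with tuned constants is useful in practice.

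## Appendix A. Proofs for Sections 2 and 3

Both appendices use the standard Chernoff and Hoeffding bounds. Let $Z$ be a sum of $k$ independent $[0,1]$-valued variables, and let $\delta\in(0,1)$.

- If $\mathbb EZ\le\mu$, then $\mathbb P\{Z\ge(1+\delta)\mu\}\le e^{-\delta^2\mu/3}$, and $\mathbb P\{Z\ge z\}\le(e\mu/z)^z$ for $z\ge\mu$.
- If $\mathbb EZ\ge\mu$, then $\mathbb P\{Z\le(1-\delta)\mu\}\le e^{-\delta^2\mu/2}$.
- For $z\ge0$, we have $\mathbb P\{\mathbb EZ-Z\ge z\}\le e^{-2z^2/k}$.

### A.1. Proof for Lemma 1

The function $\Gamma_i$ is nondecreasing, with $\Gamma_i(0)=0$ and $\Gamma_i(n)=1$. This gives both equivalences and $a_i<b_i$.

The quantity $\Gamma_i(j)/j$ is the maximum over $p\in\mathcal P^i$ of the average of the $j$ largest entries of $p$. It is therefore nonincreasing in $j$. If $a_i>0$, it follows that

$$\beta_i<\Gamma_i(nb_i)\le\frac{b_i}{a_i}\Gamma_i(na_i)\le\frac{b_i}{a_i}\alpha_i.\qquad\blacksquare$$

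### A.2. Proof for Lemma 2

We drop the index $t$ and write $\Delta=\Psi_{t+1}-\Psi_t$. Since $\|g\|\le1$ and $\|x\|\le1$, we have $\|h\|\le1$. Define

$$s=\frac{h^\top H^{-1}h}{\sigma^2}\in[0,1),\qquad u=\frac{h^\top v}\sigma=\frac{\Lambda\,g^\top(x-x^*)}\sigma .$$

Note that $\sigma^{-2}=1-s$.

For $\xi\ge-1$, the matrix $H+\xi hh^\top/\sigma^2$ is positive definite and has determinant $(1+\xi s)\det H$. This update changes the matrix terms of the potential by

$$\xi u^2+\xi\|h\|^2(1-s)-\ln(1+\xi s). \tag{5}$$

*Trust step.* Take $\xi=1$ in (5) and use $\ln(1+s)\ge s\ln2$. We obtain $\Delta\le u^2+\zeta$, where $\zeta=(1-s)-s\ln2\ge-1\ge-\Theta$. Consequently,

$$\min\{\Delta,\Theta\}\le\zeta+\min\{u^2,2\Theta\}\le\zeta+\sqrt{2\Theta}\,|u|=(1-s)-s\ln2+\frac{\sqrt C}8|u|. \tag{6}$$

*Descent step.* The projection is nonexpansive, so the first term of the potential increases by at most

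$$-\frac{\Lambda\epsilon}{12}u+\frac{\Lambda^2\epsilon^2}{576\sigma^2}=-\frac u{\sqrt C}+\frac{1-s}{4C}.$$

Take $\xi=-1/C$ in (5). Since $-\ln(1-s/C)\le s/(C-1)\le1.01s/C$, we get

$$C\Delta\le-\sqrt C\,u+\frac{1-s}4-u^2+1.01s. \tag{7}$$

*Averaging over the two steps.* Their probabilities are $4/(C+4)$ and $C/(C+4)$. Add four times (6) to (7), and use $4\ln2-1.01\ge7/4$. This gives

$$(C+4)\,\mathbb E\big[\min\{\Delta,\Theta\}\mid g\big]\le\varphi(u)+6(1-s)-\frac74, \tag{8}$$

where $\varphi(u)=\frac12\sqrt C|u|-\sqrt Cu-u^2$.

*Averaging over the cut.* If the cut is valid, then

$$u\ge\frac{\Lambda\epsilon}\sigma\ge\frac{\Lambda\epsilon}{\sigma^2}=\frac{12(1-s)}{\sqrt C}.$$

Hence $\varphi(u)\le-\frac12\sqrt Cu\le-6(1-s)$, and the right side of (8) is at most $-7/4$.

For any cut, $\varphi(u)\le\frac32\sqrt C|u|-u^2\le9C/16$. An invalid cut has probability at most $1/C$, so the expectation of the right side of (8) is at most

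$$-\frac74+\frac1C\Big(\frac{9C}{16}+6\Big)\le-1.\qquad\blacksquare$$

### A.3. Proof for Theorem 1

It suffices to show that each trial, conditionally on the earlier ones, accepts with probability at least $\pi=\frac12\exp(-10^5\mathcal E(C,\epsilon))$. All trials then fail with probability at most $e^{-\pi R}\le\nu/2$.

*Case $C<128$.* A valid cut gives $\|x_{t+1}-x^*\|^2\le\|x_t-x^*\|^2-\epsilon^2$. Also $\|x_1-x^*\|\le\|x^*\|\le1$. Thus the first $T_0=\lfloor\epsilon^{-2}\rfloor+1\le2\epsilon^{-2}$ calls cannot all return valid cuts.

Each call accepts or returns a valid cut with conditional probability at least $1-1/C$. The trial therefore accepts with probability at least

$$(1-1/C)^{T_0}\ge\exp\big(-2C\mathcal E(C,\epsilon)\big)\ge\pi .$$

*Case $C\ge128$.* Let $M_t=\exp(-\Psi_t/\Theta)$. Applying $\lambda-1-\ln\lambda\ge0$ to the eigenvalues of $H_t$ shows that $\Psi_t\ge0$, so $M_t\le1$. Initially $\Psi_1\le5\Lambda^2=720/(C\epsilon^2)$, and hence

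$$M_1\ge\exp\big(-92160/(C\epsilon)^2\big)\ge2\pi. \tag{9}$$

For every real $z$, we have $e^{-z}\ge1-\min\{z,1\}$. By Lemma 2, conditionally on the past and on call $t$ not accepting,

$$\mathbb E\,M_{t+1}\ge(1+\gamma)M_t,\qquad\gamma=\frac{128}{C(C+4)}.$$

Let $\tau$ be the index of the accepting call, with $\tau=\infty$ if there is none. Define

$$Y_t=(1+\gamma)^{1-\min\{t,\tau\}}M_{\min\{t,\tau\}}.$$

If $\tau\le t$, then $Y_{t+1}=Y_t$. Otherwise the preceding inequality applies. Thus $\mathbb EY_t$ is nondecreasing, and

$$M_1\le\mathbb EY_{T+1}\le\mathbb P\{\tau\le T\}+(1+\gamma)^{-T}. \tag{10}$$

For $C\ge128$, we have $\ln(1+\gamma)\ge\gamma/(1+\gamma)\ge120/C^2$. Since $C\epsilon\le300$,

$$T\ln(1+\gamma)\ge\frac{156000}{(C\epsilon)^2}\ge\frac{92160}{(C\epsilon)^2}+\ln2 .$$

By (9), the last term of (10) is at most $M_1/2$. Hence $\mathbb P\{\tau\le T\}\ge M_1/2\ge\pi$. $\blacksquare$

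### A.4. Proof for Proposition 1

The subroutine accepts only acceptable points. The algorithm can therefore err only if a feasible point $x^*$ exists and no call accepts.

By (3), a cut is valid for $x^*$ unless $r\in V^i_0(x^*)$. In case (i), this has probability at most

$$\frac{p(V^i_0(x^*))}{p(V^i_\epsilon(x))}\le\frac1C,$$

because the numerator is at most $\alpha_i$ and the denominator exceeds $\beta_i\ge C\alpha_i$. In case (ii), Lemma 1 bounds the probability by $a_i/b_i\le1/C$. Assumption 1 holds in both cases, and Theorem 1 applies. $\blacksquare$

### A.5. Proof for Theorem 2

*Returned points.* For the analysis, run all $R$ trials with separate internal randomness, even if an earlier trial accepts. In a fixed trial, both $x_t$ and the event of reaching step $t$ depend only on that trial's randomness and on the lists with time index below $t$. They are independent of $S^i_t$.

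If $|V^i_\epsilon(x_t)|\ge nb_i$, then $i$ is left unflagged with probability at most $e^{-\delta^2b_iK_i/2}\le\nu/(4mRT)$. By Lemma 1 and a union bound, an unacceptable point is accepted with probability at most $\nu/4$.

*Declarations of infeasibility.* Suppose that a feasible point exists, and fix one, $x^*$. A uniform scenario lies in $V^i_0(x^*)$ with probability at most $a_i\le b_i/C$. With probability at least $1-\nu/4$, every list $S^i_t$ therefore has at most $(1+\delta)b_iK_i/C$ entries in $V^i_0(x^*)$.

Condition on any lists with this property. At every point and every step, the returned cut is invalid with probability at most

$$\frac{1+\delta}{(1-\delta)C}\le\frac1{(1-2\delta)C}=\frac1{C'} .$$

Thus Assumption 1 holds with $C'$ for the remaining randomness. By Theorem 1, infeasibility is declared with conditional probability at most $\nu/2$. The total error probability is at most $\nu$.

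*Cost.* The inequality $\frac{C+1}{C-1}\le\big(\frac C{C-1}\big)^2$ gives $\mathcal E(C',\epsilon)\le4\mathcal E(C,\epsilon)$. The algorithm samples $N=T\sum_iK_i$ scenarios and makes at most $RN$ queries. Substituting the parameters gives both bounds. $\blacksquare$

### A.6. Calculations for Remark 2

We use the convention $D_{\chi^2}(p\|q)=\frac12\sum_r(p_r-q_r)^2/q_r$. By Jensen's inequality, a worst-case distribution for an event can be taken constant on the event and on its complement.

Let $t_\alpha\in(0,\alpha)$ be the value at which the divergence of Bernoulli$(\alpha)$ from Bernoulli$(t_\alpha)$ equals the radius. Then $\Gamma(j)\le\alpha$ exactly when $j/n\le t_\alpha$. Hence $C_*\ge t_\beta/t_\alpha$, and the nominal levels are within $1/n$ of $t_\alpha$ and $t_\beta$.

For a $\chi^2$ ball of radius $\rho$, we have $\alpha=t_\alpha+\sqrt{2\rho t_\alpha(1-t_\alpha)}$. Thus $t_\alpha\to\alpha$ as the radius vanishes. If $\alpha\le\min\{\rho,1/2\}$, then $\sqrt{\rho t_\alpha}\le\alpha\le(1+\sqrt2)\sqrt{\rho t_\alpha}$, so $\alpha^2/(6\rho)\le t_\alpha\le\alpha^2/\rho$.

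For a Kullback–Leibler ball,

$$\rho=\alpha\ln\frac\alpha{t_\alpha}+(1-\alpha)\ln\frac{1-\alpha}{1-t_\alpha}.$$

The last term lies in $[-\alpha,0]$, so $\alpha e^{-\rho/\alpha-1}\le t_\alpha\le\alpha e^{-\rho/\alpha}$. Taking ratios proves the claims. $\blacksquare$

## Appendix B. Proofs for Section 4

### B.1. Proof for Proposition 2

Write $C=B/A$ and $\mathcal E=\mathcal E(C,\epsilon)$. We use two constructions with a common structure.

**Common structure.** Divide $D=kq\le d$ coordinates into $k$ blocks of size $q$. The losses ignore all other coordinates, so we write $x\in\mathbb R^D$. Let $S$ contain one uniformly chosen coordinate from each block, independently. Let $x^S$ be the unit vector equal to $k^{-1/2}$ on $S$ and zero elsewhere.

Each list consists of fixed affine losses and $B$ copies of a function $f_{\mathcal W}$. This function is a maximum, over a compact convex set $\mathcal W$, of an expression that is affine in $x$ and strongly concave in $w$. The maximizer is unique and determines both the value and the gradient.

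We will choose sets $\mathcal W_S\subseteq\mathcal W_0$, all containing $0$, and a number $\kappa$ with three properties:

- (a) The list with $\mathcal W_0$ is heavy.
- (b) Every list with $\mathcal W_S$ is light.
- (c) $\mathbb P_S\{w\notin\mathcal W_S\}\le\kappa$ for each fixed $w\in\mathcal W_0$.

These imply a lower bound of $1/(3\kappa)$. To see this, fix the randomness of an algorithm with $Q$ queries and run it on the list with $\mathcal W_0$. Its query points determine at most $Q$ maximizers in $\mathcal W_0$. If they all lie in $\mathcal W_S$, they are also the maximizers over $\mathcal W_S$, and the run on the list with $\mathcal W_S$ is identical. By (c), the two runs differ with probability at most $Q\kappa$. By (a), (b) and correctness, they differ with probability at least $1/3$.

**Construction for $C>1+10^{-4}$.** The function $C\ln\frac C{C-1}=\sum_{j\ge1}C^{1-j}/j$ is decreasing and is below 10 in this range. Hence $\mathcal E\le10(C\epsilon)^{-2}$. Set

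$$q=\lceil4C\rceil\le5C,\qquad k=\lfloor(200C\epsilon)^{-2}\rfloor .$$

If $k=0$, the claimed bound is below one, and one query is needed even for constant losses. Assume that $k\ge1$, and put $\theta=1/(q\sqrt k)\ge40\epsilon$. Note that $k\le D\le\epsilon^{-2}\le\min\{A,d\}$. Define

$$f_{\mathcal W}(x)=\frac1D\max_{w\in\mathcal W}\Big\{w^\top(\theta\mathbb 1-x)-\frac\theta2\|w\|^2\Big\}-\frac\theta{32},$$

$$\mathcal W_0=[0,1]^D,\qquad\mathcal W_S=\Big\{w\in\mathcal W_0:\ w^\top(\theta\mathbb 1-x^S)\le\frac{D\theta}{32}\Big\}.$$

The gradient is $-\Pi_{\mathcal W}(\mathbb 1-x/\theta)/D$. Its norm is at most $D^{-1/2}\le1$, and its Lipschitz constant is at most $1/(D\theta)=k^{-1/2}\le1$.

Besides the $B$ copies of $f_{\mathcal W}$, include $\lfloor A/k\rfloor$ copies of the loss $x\mapsto x_j$ for each $j\in[D]$. This uses at most $B+qA\le6B\le n$ scenarios. The remaining losses are zero.

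For (a), suppose first that at least $D/2$ coordinates satisfy $x_j\le\theta/2$. Set $w_j=1/2$ on those coordinates and zero elsewhere. Each contributes at least $\theta/8$ inside the maximum, so

$$f_{\mathcal W_0}(x)\ge\frac\theta{16}-\frac\theta{32}>\epsilon .$$

Thus $B$ scenarios are violated. Otherwise, more than $D/2$ coordinates exceed $\theta/2>\epsilon$. The number of violated affine losses is then at least

$$\frac D2\Big\lfloor\frac Ak\Big\rfloor\ge\frac{qA}4\ge B .$$

For (b), the definition of $\mathcal W_S$ gives $f_{\mathcal W_S}(x^S)\le0$. Exactly $k\lfloor A/k\rfloor\le A$ losses are positive at $x^S$.

For (c), let $Z=\sum_{j\in S}w_j$. This is a sum of $k$ independent $[0,1]$-valued variables, and $\mathbb EZ=\mathbb 1^\top w/q$. We have $w^\top(\theta\mathbb 1-x^S)=(\mathbb EZ-Z)/\sqrt k$ and $D\theta=\sqrt k$. Therefore $w\notin\mathcal W_S$ means that $\mathbb EZ-Z>k/32$, and Hoeffding's inequality gives $\kappa=e^{-k/512}$.

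Since $k\ge\mathcal E/(4\cdot10^5)-1$, we conclude that

$$Q\ge\tfrac13e^{k/512}\ge\tfrac14\exp(10^{-9}\mathcal E).$$

**Construction for $C\le1+10^{-4}$.** Set

$$k=\lfloor(2\epsilon)^{-2}\rfloor\ge\frac1{8\epsilon^2},\qquad\ell=\Big\lceil\frac{2(B-A)}k\Big\rceil,\qquad q=1+\Big\lfloor\frac A{k\ell}\Big\rfloor .$$

Since $k\le B-A$, we have $2(B-A)\le k\ell\le3(B-A)$. It follows that

$$\frac1{3(C-1)}\le q\le\frac B{B-A}.$$

In particular, $D=kq\le d$. Define

$$f_{\mathcal W}(x)=\frac1{2k}\max_{w\in\mathcal W}\Big\{\sqrt k\,w^\top x-\frac14\|w\|^2\Big\}-\frac1{32},$$

$$\mathcal W_0=\{w\in[0,1]^D:\mathbb 1^\top w\le k\},\qquad\mathcal W_S=\Big\{w\in\mathcal W_0:\sum_{j\in S}w_j\le\frac k{16}\Big\}.$$

The gradient is $\Pi_{\mathcal W}(2\sqrt kx)/(2\sqrt k)$. It has norm at most $1/2$ and is 1-Lipschitz.

Besides the $B$ copies of $f_{\mathcal W}$, include $\ell$ copies of $x\mapsto k^{-1/2}-x_j$ for each $j\in[D]$. Also include $A-(D-k)\ell\ge0$ copies of the constant loss 1. This uses $B+A+k\ell\le4B\le n$ scenarios. The remaining losses are zero.

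For (a), suppose first that at least $k/2$ coordinates satisfy $x_j\ge1/(2\sqrt k)$. Taking $w$ to be the indicator of $\lceil k/2\rceil$ of them gives $f_{\mathcal W_0}(x)\ge1/32>\epsilon$. Otherwise, more than $D-k/2$ coordinates satisfy $k^{-1/2}-x_j>1/(2\sqrt k)\ge\epsilon$. The number of violated scenarios then exceeds

$$(D-k/2)\ell+A-(D-k)\ell=A+k\ell/2\ge B .$$

For (b), we have $f_{\mathcal W_S}(x^S)\le0$, and exactly $A$ losses are positive at $x^S$.

For (c), the variable $Z=\sum_{j\in S}w_j$ has mean at most $k/q$. Since $q\ge10^4/3>(16e)^2$,

$$\mathbb P\{Z>k/16\}\le(16e/q)^{k/16}\le q^{-k/32}=:\kappa .$$

In this range, $q\ge\sqrt{C/(C-1)}$. Hence

$$Q\ge\frac13\exp\Big(\frac1{512\epsilon^2}\ln\frac C{C-1}\Big)\ge\frac13e^{\mathcal E/512}.\qquad\blacksquare$$

### B.2. Proof for Theorem 3

Apply Proposition 2 with $A=na_i$ and $B=nb_i$. Use its list for constraint $i$, and set the losses of all other constraints to zero. By Lemma 1, a light list has a feasible point, so declaring infeasibility is incorrect. A heavy list has no acceptable point, so declaring infeasibility is the only correct answer. A solver for (2) therefore distinguishes the two cases. $\blacksquare$

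### B.3. Proofs for Corollaries 1 and 2

For Corollary 1, apply Theorem 2 with $C=\min\{C_*,300/\epsilon\}$. Since $m\le\sum_i1/b_i$ and $C\ge2$, the sample size $N$ is polynomial in $1/\epsilon$. Together with Theorem 3, this shows that the complexity is polynomial exactly when $\mathcal E(C_*,\epsilon)=O(\ln(1/\epsilon))$. For $C_*\ge2$, the exponent is within a factor of two of $(C_*\epsilon)^{-2}$, which gives the stated threshold.

For Corollary 2, we have $nb_1=A+1$. Thus $C_*=1+1/A$ and $\mathcal E(C_*,\epsilon)\le\epsilon^{-2}\ln(A+1)$. Proposition 1 gives the upper bound.

For the lower bound, take $B=A+\lceil\epsilon^{-2}\rceil\le2A$. The hypotheses of Proposition 2 hold. A heavy list has no acceptable point, so a solver again distinguishes light from heavy lists. Since $A\ge\epsilon^{-3}\ge40^3$,

$$\frac B{B-A}\ge\frac{A\epsilon^2}2\ge\frac{A^{1/3}}2\ge A^{1/6}.$$

Hence $\mathcal E(B/A,\epsilon)\ge(\ln A)/(12\epsilon^2)$, and Proposition 2 completes the proof. $\blacksquare$
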